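# Worst-case GMRES iteration counts for an open rectangular cavity: the limits of deflating quasi-resonant modes

Claude

*Autonomous unpublished manuscript*

**Abstract.** GMRES slows down when a Helmholtz problem in an open cavity is solved near a quasi-resonance, and deflating the resonant mode has been observed to cure this. We determine how much this remedy can achieve at high frequency. We consider a two-dimensional sound-soft rectangular cavity in an infinite wall, with the exact transparent condition on its opening. GMRES is applied in $L^2$ to the undiscretized problem, with an exactly inverted shifted Laplacian preconditioner of shift $k$. Away from the cut-off wavenumbers, the worst-case number of iterations has order $k^{1/2}$. In the quasi-resonant windows around the cut-offs, it has order $k^{2/3}$, and exact deflation of the first $J\le k^{1/4}$ quasi-resonant eigenvectors brings it to $(k/(J+1))^{2/3}$. These last two estimates are two-sided up to logarithmic factors. In particular, deflating a bounded number of these modes does not change the exponent.

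## 1 Introduction

Time-harmonic scattering by open cavities is a demanding test for iterative solvers. For scalar waves it is modeled by the Helmholtz equation
$$-\Delta u-k^2u=f,$$
with wavenumber $k>0$. Waves can remain in the cavity for a long time, and at certain wavenumbers, called quasi-resonances, the operator has very small eigenvalues.

Dolean, Marchand, Modave and Raynaud [1] studied the effect of these eigenvalues on GMRES. Extending a bound of Cao [2], they showed that an eigenvalue stops hindering convergence once a harmonic Ritz value has captured it. For an open rectangular cavity, they found numerically that the iteration count peaks at quasi-resonances, and that deflating one approximate quasi-mode removes the corresponding peak. They also combined deflation with the Complex Shifted Laplacian (CSL) preconditioner, using the shift $k$ suggested in [3]. Their experiments cover a narrow range of $k$, and their bounds do not say how the count grows with $k$.

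Wavenumber-explicit stability estimates for such geometries are given in [4, 5]. For boundary integral equations under strong trapping, the authors of [6] bound the number of GMRES iterations from above, under assumptions on the eigenvalues. They observe no faster growth at quasi-resonances than elsewhere. Recent numerical studies treat eigenvector deflation [7] and two-level preconditioning for trapping obstacles [8]. We know of no published two-sided estimate of the quasi-resonant peak of an open cavity, or of its dependence on the number of deflated modes.

Here we obtain such estimates for a sound-soft rectangular cavity in an infinite wall, truncated at its opening by the exact transparent condition. We work with the undiscretized operator in $L^2$, the exactly inverted CSL preconditioner, a fixed tolerance and the worst right-hand side. Our contributions are:

- to show that the number of iterations has order $k^{1/2}$ away from the cut-off wavenumbers, and is $O(k^{2/3})$ at every large $k$ (Theorem 5.1);
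- to prove that, in the quasi-resonant windows, at least $c\,(k/(J+1))^{2/3}(\log k)^{-5}$ iterations are needed after exact deflation of the first $J\le k^{1/4}$ quasi-resonant eigenvectors (Theorem 5.2);
- to show that this lower bound is attained up to logarithmic factors (Theorem 5.3).

Section 2 gives three general results on GMRES. Section 3 introduces the problem and the acceleration techniques, and Section 4 analyzes the spectrum of the cavity. The iteration counts are derived in Section 5.

## 2 GMRES

### 2.1 Key ideas

Let $S$ be a contraction on a complex Hilbert space, and let $B=(I-S)/2$. Starting from zero, $m$ steps of GMRES for $Bx=b$ give the residual norm
$$\min\{\|p(S)b\| : \deg p\le m,\ p(1)=1\}.$$
We denote by $N(S)$ the least $m$ for which this is at most $\|b\|/2$ for every $b$. By restarting, the worst-case count for a tolerance $\mathsf{tol}\le 1/2$ lies between $N(S)$ and $\lceil\log_2(1/\mathsf{tol})\rceil N(S)$.

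We write $a\lesssim b$ for $a\le Cb$, and $\langle x\rangle=1+|x|$. The singular values (approximation numbers) of $X$ are $\sigma_1(X)\ge\sigma_2(X)\ge\cdots$. The maximum of $|p|$ on the unit circle $\mathbb T$ is $\|p\|_\infty$. We use the following standard facts.

- $\|p(S)\|\le\|p\|_\infty$, also for rows and columns of polynomials [9].
- If $\deg p\le m$, then $\|p'\|_\infty\le m\|p\|_\infty$, and $|p(z)|\le|z|^m\|p\|_\infty$ for $|z|\ge1$.
- If $K$ has finite rank, then $|\det(I-K)|$ and $\|\det(I-K)(I-K)^{-1}\|$ are at most $\prod_j(1+\sigma_j(K))$ [10].

All constants in this section are absolute.

### 2.2 An upper bound based on singular values

The first lemma adapts Nevanlinna's determinant method for low-rank perturbations [11]. We also keep track of the polynomial near $z=1$.

**Lemma 2.1.** *Let $B$ be invertible, let $\beta_j=\sigma_j(B^{-1})$, and let $\nu\ge2$ be an integer with $H:=\sum_j\log_+(8\beta_j/\nu)<\infty$. For every integer $s\ge C(1+H)$, there is a polynomial $p$ of degree at most $\nu s$ with $p(1)=1$ and*
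$$\|p(S)\|\le2^{-s/2},\qquad |p(z)|\le C\prod_{\beta_j>\nu/4}\big(1+C\beta_j|z-1|\big)\quad(|z|\le1).\tag{1}$$
*In particular, $N(S)\lesssim\nu(1+H)$.*

*Proof.* Let $g(z)=\nu^{-1}\sum_{0\le j<\nu}z^j$ and $G=g(S)=(2\nu)^{-1}(I-S^\nu)B^{-1}$. Let $r\le H/\log2$ be the number of $\beta_j>\nu/4$. Then $G=G_0+G_1$, with $\|G_0\|\le1/4$, $\|G_1\|\le1$ and $\operatorname{rank}G_1\le r$. For $|w|\le2$, set
$$K(w)=wG_1(I-wG_0)^{-1},\qquad\Delta(w)=\det(I-K(w))=\sum_j\Delta_jw^j.$$
We have $I-wG=(I-K(w))(I-wG_0)$ and $\|K(w)\|\le4$. Hence $\Delta(w)$ and $\Delta(w)(I-wG)^{-1}$ are holomorphic and bounded by $2\cdot5^r$. The $s$-th Taylor coefficient of the latter is $P(G)$, where $P(x)=\sum_{j\le s}\Delta_jx^{s-j}$. Cauchy's estimates give $\|P(G)\|\lesssim5^r2^{-s}$ and
$$P(x)=\begin{cases}x^s\Delta(1/x)+O(5^r2^{-s}),&2/3\le|x|\le1,\\ O(5^r(2/3)^s),&|x|\le2/3.\end{cases}$$

On $\mathbb T$, we have $|1-g(z)|\gtrsim\min(1,\nu|1-z|)$. The only zero of $1-g$ in the closed disc is a simple zero at $1$. Thus $\nu(1-z)/[(1-g(z))(1+\nu(1-z))]$ is uniformly bounded on the disc. It follows that $\sigma_j((I-G)^{-1})\lesssim\beta_j/\nu$ for $j\le r$.

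Now $(I-K(1))^{-1}=I+G_1(I-G)^{-1}$, and $K(w)-K(1)$ has rank at most $r$ and norm $O(|w-1|)$. Therefore
$$|\Delta(1)|^{-1}\le e^{CH},\qquad\left|\frac{\Delta(w)}{\Delta(1)}\right|\le\prod_{j\le r}\Big(1+C|w-1|\frac{\beta_j}{\nu}\Big).$$
Since $|g(z)-1|\le\nu|z-1|$, the polynomial $p(z)=P(g(z))/P(1)$ satisfies (1). ∎

### 2.3 Lower bounds

The next lemma builds one right-hand side from many approximate eigenvectors, in the spirit of Brown's technique in operator theory [12].

**Lemma 2.2.** *Suppose that for every $\zeta\in\mathbb T$ there is a unit vector $v$ with $\|(S-\zeta)v\|\le\delta$. Then $N(S)\gtrsim1/\delta$.*

*Proof.* Let $\nu=2m$. Let $\zeta_j$ be the $\nu$-th roots of unity and $v_j$ the corresponding vectors. Distances between indices are cyclic. For any polynomial $F$,
$$\|F(S)v_j-F(\zeta_j)v_j\|\le\delta\left\|\frac{F(z)-F(\zeta_j)}{z-\zeta_j}\right\|_\infty.\tag{2}$$
The polynomials $d_j(z)=\nu^{-1}\sum_{0\le l<\nu}(z/\zeta_j)^l$ satisfy $d_j(\zeta_i)=\delta_{ij}$, and $\sum_j|d_j|^2=1$ on $\mathbb T$. Set $b_0=\sum_jd_j(S)v_j$.

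Let $\deg f<\nu$, and write $|f|_\nu^2=\sum_j|f(\zeta_j)|^2$. Let $P_l$ be the maximum of $|f|+|f'|/\nu$ on the arc of length $2\pi/\nu$ centered at $\zeta_l$. The Sobolev inequality on each arc and Parseval's identity give $\sum P_l^2\lesssim|f|_\nu^2$.

Consider $t_i=(d_i(S)^2f(S)b_0,v_i)$. On arc $l$, we have $|d_i|\lesssim\langle i-l\rangle^{-1}$, and $|d_i(z)/(z-\zeta_j)|\lesssim\nu\langle i-l\rangle^{-1}\langle j-l\rangle^{-1}$ if $i\ne j$. Applying (2) to $F=d_i^2d_jf$ and summing over $j$ gives
$$|t_i-f(\zeta_i)|\lesssim\delta\nu\sum_{j,l}\frac{P_l}{\langle i-l\rangle^2\langle j-l\rangle^2}\lesssim\delta\nu\sum_l\frac{P_l}{\langle i-l\rangle^2}.$$
Since $\sum|t_i|^2\le\|f(S)b_0\|^2$, Young's inequality yields
$$\|f(S)b_0\|\ge(1-C\delta\nu)|f|_\nu.\tag{3}$$

Take $b=f_0(S)b_0$ with $f_0(z)=m^{-1}\sum_{0\le l<m}z^l$. Then $|f_0|_\nu=\sqrt2$, and for $F=f_0$ the right side of (2) is $O(\delta\nu/\langle j\rangle)$. Hence
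$$\|b\|\le\Big(\sum_j\|f_0(S)v_j\|^2\Big)^{1/2}\le\sqrt2+C\delta\nu.$$
If $\deg p\le m$ and $p(1)=1$, then (3) with $f=pf_0$ gives $\|p(S)b\|\ge1-C\delta\nu$. This exceeds $\|b\|/2$ when $\delta m$ is small. ∎

The last lemma limits how large a residual polynomial can be on $\mathbb T$. It uses the eigenvalues of a low-rank perturbation of $S$, so those of $S$ need not be known. Let $\mathcal A=\{\zeta\in\mathbb T:|\zeta+1|\ge1/4\}$.

**Lemma 2.3.** *Let the space be infinite-dimensional and let $k$ be large. Let $q,M,\nu$ be positive integers and $\rho\in[1/k,1/2]$, with*
$$q^2M\le k^{3/4},\qquad C_0(\rho q^2M+q\log k)\le\nu\le k,\tag{4}$$
*where $C_0$ is a large constant. Let $\operatorname{rank}(S'-S)<q$ and $\|S'\|\le1+1/(2k)$. Suppose that, within distance $\rho$ of each $\zeta\in\mathcal A$, the operator $S'$ has $\nu$ eigenvalues that have left eigenvectors and are at least $k^{-7}$ apart.*

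*Then, given at most $k$ unit vectors $y_l$, there is a unit vector $b$ with $|(b,y_l)|\ge k^{-4}$ for all $l$, and*
$$\|p(S)b\|\ge k^{-8\nu}\|p\|_\infty$$
*for every $p$ of degree at most $M$ whose maximum modulus on $\mathbb T$ is attained in $\mathcal A$.*

*Proof.* *Step 1: reduction to one polynomial.* For a uniformly random unit vector $b\in\mathbb C^d$ and a fixed unit vector $e$,
$$\mathbb P(|(b,e)|\le t)\le dt^2.\tag{5}$$
Fix a $1/k$-net of $\mathcal A$ with at most $7k$ points. Collect the $y_l$ and, for each net point, unit left eigenvectors for its $\nu$ eigenvalues. This gives at most $8k^2$ vectors $y$. By (5) in their span, some unit vector $b_0$ satisfies $|(b_0,y)|\ge k^{-3}$ for all of them.

Let $U$ be an isometry from $\mathbb C^q$ onto a space $W$ containing $b_0$ and the range of $S'-S$. Then $S'=S+UV^*$ with $\|V\|\le3$, and $\|U^*y\|\ge k^{-3}$ for each $y$.

By (5), at least half of the unit sphere of $W$ satisfies $|(b,y_l)|\ge k^{-4}$ for all $l$. Suppose that each such $b$ has a polynomial violating the conclusion, normalized by $\|p\|_\infty=1$. For a set of $b$ of outer measure at least $1/(14k)$, the maximum is attained within $1/k$ of the same net point $\zeta$.

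By (5), this set is not contained in the $1/k$-neighborhood of any hyperplane. It therefore contains $b_1,\dots,b_q$, each at distance at least $1/k$ from the span of the preceding ones. The matrix $(b_1,\dots,b_q)$ has smallest singular value at least $k^{-2q}$.

Let $\phi$ be the product of the $q$ corresponding polynomials, and let $z_*=(1+1/k)\zeta$. Then
$$\deg\phi\le qM,\qquad\|\phi\|_\infty\le1,\qquad\|\phi(S)U\|\le k^{3q-8\nu}.$$
Bernstein's inequality also gives $|\phi(z_*)|\ge(1-4M/k)^q\ge1/2$.

*Step 2: a determinant.* The operator $\Psi(z)=(\phi(z)-\phi(S))(z-S)^{-1}$ is a polynomial in $z$. Define the $q\times q$ matrix polynomial
$$\Phi(z)=\phi(z)I-V^*\Psi(z)U.$$
It has norm $O(k)$ for $|z|\le1+1/k$. Thus $D=\det\Phi$ has degree at most $q^2M$, and $\|D\|_\infty\le k^{Cq}$.

Let $z_i$ be one of the $\nu$ eigenvalues near $\zeta$, with left eigenvector $y$. From $y^*UV^*=y^*(z_i-S)$, we get $y^*U\Phi(z_i)=y^*\phi(S)U$. Hence $|D(z_i)|\le k^{Cq-8\nu}$.

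On the other hand,
$$\Phi(z_*)=\phi(z_*)\big[I-V^*(z_*-S)^{-1}U\big]+V^*(z_*-S)^{-1}\phi(S)U.$$
The bracket has inverse $I+V^*(z_*-S')^{-1}U=O(k)$, and the last term is $O(k^{-2})$. Hence $|D(z_*)|\ge k^{-Cq}$.

*Step 3: interpolation.* Interpolate $D$ at the $z_i$, and use Hermite's remainder formula on $|z-z_*|=8\rho$. This gives
$$k^{-Cq}\le\nu k^{7\nu}k^{Cq-8\nu}+2\cdot3^{-\nu}e^{C\rho q^2M}k^{Cq},$$
which contradicts (4) if $C_0$ is large. ∎

## 3 Helmholtz problem and acceleration techniques

### 3.1 Boundary value problem

The cavity $\Omega=(0,L)\times(0,\pi)$ opens into the half-plane $x<0$. A Dirichlet condition holds on its three walls and on the rest of the line $x=0$. As in [13], the exterior is eliminated with the outgoing Dirichlet-to-Neumann operator
$$\langle Tg,\varphi\rangle=\int_{\mathbb R}\gamma\,\hat g\,\overline{\hat\varphi}\,d\xi,\qquad\gamma(\xi)=\begin{cases}\sqrt{\xi^2-k^2},&|\xi|\ge k,\\-i\sqrt{k^2-\xi^2},&|\xi|<k.\end{cases}$$
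Here functions on $(0,\pi)$ are extended by zero, and the Fourier transform is unitary.

Let $A$ be the operator on $L^2(\Omega)$ associated with the form
$$a(u,v)=\int_\Omega(\nabla u\cdot\nabla\bar v-k^2u\bar v)+\langle Tu(0,\cdot),v(0,\cdot)\rangle,$$
defined on the $H^1$ functions that vanish on the three walls. It has compact resolvent, and $\operatorname{Im}(Au,u)\le0$.

Let $e_n(y)=\sqrt{2/\pi}\sin ny$. We write $u=\sum_{n\ge1}u_n(x)e_n(y)$ and call the $n$-th term channel $n$. Let $g=u(0,\cdot)=\sum g_ne_n$ and $h_n=\langle Tg,e_n\rangle$. The equation $(A-\lambda)u=f$ becomes
$$-u_n''-\alpha_n^2u_n=f_n,\qquad u_n(L)=0,\qquad u_n(0)=g_n,\qquad u_n'(0)=h_n,\tag{6}$$
with $\alpha_n^2=k^2+\lambda-n^2$. The channels are coupled by $T$.

The cut-off wavenumbers are the integers. Let $n_*$ be an integer nearest to $k$, and fix $\theta,\Lambda>0$.

**Definition 3.1.** The wavenumber $k$ is *regular* if $|k-n_*|\ge\theta$. It is *quasi-resonant* if $|k^2-n_*^2|\le\Lambda$.

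The second case includes the resonances $k_{n,m}=(n^2+(\pi m/L)^2)^{1/2}$ of the closed cavity with $(\pi m/L)^2\le\Lambda$. Wavenumbers of this type are the ones examined in [1, Section 5].

From now on $k$ is large, and constants depend only on $L$, $\theta$ and $\Lambda$.

### 3.2 Preconditioning and deflation

Right preconditioning by the CSL with shift $k$ gives
$$B=A(A-ik)^{-1},\qquad B^{-1}=I-ikA^{-1},\qquad S=I-2B=z(A),\quad z(\lambda)=\frac{ik+\lambda}{ik-\lambda}.$$
Since $\operatorname{Im}(Au,u)\le0$, the operator $S$ is a contraction. We also note that
$$S-z(\lambda)=\frac{2ik}{ik-\lambda}(ik-A)^{-1}(A-\lambda).\tag{7}$$

In channel $n_*$, the modes of the closed cavity and their eigenvalues are
$$\varphi_m=\sqrt{2/L}\,\sin(\pi mx/L)\,e_{n_*}(y),\qquad\mu_m=(\pi m/L)^2+n_*^2-k^2.$$
For quasi-resonant $k$, Proposition 4.2 provides eigenvalues $\lambda_m\approx\mu_m$ of $A$. We call their eigenvectors the *quasi-resonant eigenvectors*. Let $Z_J$ be the span of the first $J$ of them.

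The deflation projector of [1, Section 3.3], with both bases spanning $Z_J$, is the orthogonal projector $\Pi_J$ onto $Z_J^\perp$. The deflated system $\Pi_JBx=\Pi_Jb$ is governed by the contraction $S_J=\Pi_JS|_{Z_J^\perp}$. Since $Z_J$ is invariant, $p(S_J)\Pi_J=\Pi_Jp(S)$, and the deflated operator has inverse $\Pi_JB^{-1}$ on $Z_J^\perp$. We study
$$N_J(k):=N(S_J),\qquad N_0(k):=N(S).$$

## 4 Spectral analysis of the open cavity

### 4.1 An estimate on the opening

Waves near cut-off are almost totally reflected at the open end of a waveguide, as is known from Vainshtein's work [14]. The next lemma gives the quantitative form that we need. Set $w(\xi)=(|\xi^2-k^2|+k)^{1/2}$ and $w_n=w(n)$.

**Lemma 4.1.** *If $\lambda\in[-k,k]$ and $(A-\lambda)u=f$, then*
$$\Theta:=\sum_n\big(w_n|g_n|^2+w_n^{-1}|h_n|^2\big)\lesssim|\operatorname{Im}(f,u)|+k^{-1}\|f\|^2.$$

*Proof.* Write $\|g\|_w^2=\int w|\hat g|^2$, so that $|\langle Tg,\varphi\rangle|\le\|g\|_w\|\varphi\|_w$. The radiated flux is
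$$F:=\int_{|\xi|<k}|\gamma||\hat g|^2=|\operatorname{Im}(f,u)|.$$

*Step 1: comparison of norms.* We claim that every $\varphi=\sum c_ne_n$ satisfies
$$\|\varphi\|_w^2\lesssim\sum w_n|c_n|^2.\tag{8}$$
For the part $n\ge2k$, use $w(\xi)\lesssim k+|\xi|$ and interpolate between $L^2$ and $H_0^1$.

The part $n<2k$ is a sum of two functions $e^{\pm in_*y}p_\pm(y)$, where
$$\|p_\pm\|^2_{H^{1/4}(0,\pi)}\lesssim\sum\langle n-k\rangle^{1/2}|c_n|^2\lesssim k^{-1/2}\sum w_n|c_n|^2.$$
Extension by zero is bounded on $H^{1/4}$ [15], and $w(\xi)\lesssim k^{1/2}\langle\xi\mp k\rangle^{1/2}$ for $|\xi|\le4k$. This handles the frequencies $|\xi|\le4k$. For $|\xi|>4k$, use $|\hat e_n(\xi)|\lesssim k\xi^{-2}$, Cauchy–Schwarz and $\sum_{n<2k}w_n^{-1}\lesssim1$. This proves (8).

By duality, $\sum w_n^{-1}|h_n|^2\lesssim\|g\|_w^2$. It remains to bound $\sum w_n|g_n|^2$.

*Step 2: channels $n\le k+1$.* Given $\eta>0$, there are Schwartz functions $\chi,\psi$, independent of $k$, such that
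$$\chi+\psi=1\text{ on }[0,\pi],\qquad\hat\chi\in C_c^\infty((2,\infty)),\qquad|\hat\psi(\xi)|\le\eta\langle\xi\rangle^{-3}.$$
Indeed, such functions $\chi$ and the functions vanishing on $[0,\pi]$ span a dense subspace of the Schwartz space. A distribution annihilating both families has an entire Fourier transform that vanishes on a half-line, so it is zero.

We have $\hat g(n)=\widehat{\chi g}(n)+\widehat{\psi g}(n)$. For $1\le n\le k+1$ and large $k$, the first term involves only $|\xi|\le k-1$, where $w\lesssim|\gamma|$. Moreover, $w_n\lesssim\langle n-\xi\rangle w(\xi)$. Apply Cauchy–Schwarz to both convolutions, and treat $\hat g(-n)$ by conjugation. We obtain
$$\sum_{n\le k+1}w_n|g_n|^2\le C_\eta F+C\eta^2\|g\|_w^2.\tag{9}$$

*Step 3: channels $n>k+1$.* Here $\alpha_n$ is imaginary and $|\alpha_n|\asymp w_n$. Solving (6) gives
$$h_n+|\alpha_n|\coth(|\alpha_n|L)\,g_n=r_n,\qquad|r_n|^2\lesssim\|f_n\|^2/w_n.$$
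Pair this with $g^+=\sum_{n>k+1}g_ne_n$. Since $\operatorname{Re}\langle Tg^+,g^+\rangle\ge0$, estimate (8) gives
$$\sum_{n>k+1}w_n|g_n|^2\lesssim\sum_{n\le k+1}w_n|g_n|^2+k^{-1}\|f\|^2.$$
Combine this with (8) and (9), and take $\eta$ small. ∎

### 4.2 The quasi-resonant eigenvalues

Let $D_m$ be the open disc with center $\mu_m$ and radius $(\pi/L)^2m/10$. These discs are disjoint.

**Proposition 4.2.** *The operator $A$ is invertible, and $\|A^{-1}\|\lesssim k$. If $k$ is regular, then $\|A^{-1}\|\lesssim k^{-1/2}$.*

*If $k$ is quasi-resonant and $m\le c\sqrt k$, then $D_m$ contains exactly one eigenvalue $\lambda_m$ of $A$. It is simple, and its Riesz projector $E_m$ satisfies*
$$\|E_m\|\le2,\qquad\|E_m-\varphi_m\varphi_m^*\|\lesssim m/\sqrt k.$$
*Moreover, $|\lambda_m-\mu_m|\lesssim m^2/\sqrt k$, and there are no other eigenvalues in $|\lambda|\le c\sqrt k$.*

*Proof.* Let $\lambda$ be real with $|\lambda|\le k/4$. For $n\ne n_*$, we have $|\alpha_n|\asymp w_n$. Solve (6) from the Cauchy data if $\alpha_n$ is real, and from the Dirichlet data otherwise. This gives $\|u_n\|\lesssim|g_n|+(|h_n|+\|f_n\|)/w_n$, and hence
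$$\sum_{n\ne n_*}\|u_n\|^2\lesssim k^{-1/2}\Theta+k^{-1}\|f\|^2.\tag{10}$$

Take $\lambda=0$. If $k$ is regular, the sum in (10) may include $n_*$. For any $k$, we have $\|u_{n_*}\|\lesssim|g_{n_*}|+|h_{n_*}|+\|f\|$, so $\|u\|^2\lesssim k\Theta+\|f\|^2$. Lemma 4.1 and the Fredholm alternative give the first two claims.

Now let $k$ be quasi-resonant, and set $G(\lambda)=\sum_m(\mu_m-\lambda)^{-1}\varphi_m\varphi_m^*$. We show that
$$\|(A-\lambda)^{-1}-G(\lambda)\|\lesssim k^{-1/2}\tag{11}$$
for $\lambda\notin\bigcup D_m$ with $|\operatorname{Re}\lambda|\le c_0^2k$ and $|\operatorname{Im}\lambda|\le c_0\sqrt k$, where $c_0$ is small.

For real $\lambda$, let $v=u-G(\lambda)f$. Its channel $n_*$ is $g_{n_*}\sin(\alpha_{n_*}(L-x))/\sin(\alpha_{n_*}L)$, which is $O(|g_{n_*}|)$ outside the discs. Since $G(\lambda)$ is self-adjoint, $\operatorname{Im}(f,u)=\operatorname{Im}(f,v)$. By (10) and Lemma 4.1,
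$$\|v\|^2\lesssim k^{-1/2}\|f\|\|v\|+k^{-1}\|f\|^2,$$
which gives (11).

For complex $\lambda$, let $\lambda_0$ be a real point outside the discs nearest to $\operatorname{Re}\lambda$, and set $\tau=\lambda-\lambda_0$. Then $|\tau|\lesssim c_0\sqrt k$. Also $|\mu_m-\lambda_0|\lesssim|\mu_m-\lambda|$ for all $m$, so $(I-\tau G(\lambda_0))^{-1}=O(1)$. With $R=(A-\lambda_0)^{-1}$, a Neumann series gives $(I-\tau R)^{-1}=O(1)$. The difference in (11) equals
$$(I-\tau R)^{-1}(R-G(\lambda_0))(I-\tau G(\lambda_0))^{-1},$$
which proves (11).

Integrating this difference over $\partial D_m$, against $1$ and against $\lambda-\mu_m$, gives the remaining claims. ∎

In particular, at $k=k_{n,1}$ and for $J\le ck^{1/4}$, the deflated eigenvalues are exactly the $J$ closest to zero.

### 4.3 Comparison with a waveguide

Define $A_0$ like $A$, with $T$ replaced by $T_0e_n=\gamma(n)e_n$, and let $S_0=z(A_0)$. This describes a cavity that continues as a straight waveguide, so the channels decouple. Diffraction at the opening turns out to have small numerical rank.

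**Lemma 4.3.** *There is an operator $S'$ with $\operatorname{rank}(S'-S)\lesssim\log^2k$ and $\|S'-S_0\|\le k^{-11}$.*

*Proof.* Let $u=(A_0-ik)^{-1}f$ and $v=(A^*+ik)^{-1}f'$, with traces $g$ and $\varphi$. Subtracting the two forms gives
$$((S-S_0)f,f')=2ik\langle(T-T_0)g,\varphi\rangle.$$
The real and imaginary parts of the energy identities give $\|u\|_{H^1}\lesssim\|f\|$ and $\|v\|_{H^1}\lesssim\|f'\|$. In a channel $n>2k$, they give $|g_n|\lesssim\|f_n\|/n$. Thus $\|g\|_{H_0^1}\lesssim k\|f\|$ and $\|\varphi\|_{L^4}\lesssim\|f'\|$. It suffices to approximate $T-T_0$, as a form on $H_0^1\times L^4$, within $k^{-14}$.

Temporarily replace $k^2$ by $-a^2$, with $a>0$. In both operators, use
$$\sqrt X=\frac2\pi\int_0^\infty\Big(1-\frac{\tau^2}{X+\tau^2}\Big)d\tau.$$
The free Green function of $-\partial_y^2+\omega^2$ minus its Dirichlet Green function on $(0,\pi)$ is $K_\omega/(2\omega)$, where
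$$K_\omega(y,y')=\frac{e^{-\omega y'}\sinh\omega(\pi-y)+e^{-\omega(\pi-y')}\sinh\omega y}{\sinh\omega\pi}.$$
Substituting $\sqrt{a^2+\tau^2}=a+s$ gives
$$T-T_0=-\frac1\pi\int_0^\infty\sqrt{s(s+2a)}\,K_{a+s}\,ds.\tag{12}$$

Let $\operatorname{Re}\omega\ge s$. Then $|\int ge^{-\omega y}dy|\lesssim\langle s\rangle^{-3/2}\|g\|_{H_0^1}$, and the quotient $\sinh\omega(\pi-y)/\sinh\omega\pi$ is $O((1+1/s)e^{-sy})$. For $\operatorname{Re}a\ge0$, the integrand in (12) therefore has norm at most
$$C\sqrt{s(s+|a|)}\,(1+1/s)\langle s\rangle^{-9/4}.$$
This is integrable. By analytic continuation and dominated convergence, (12) holds at $a=-ik$.

Restrict the integral to $[k^{-C},k^C]$, with $C$ large, and split it into $O(\log k)$ intervals $[s_0,2s_0]$. On each, expand the functionals given by $e^{-(s-ik)y'}$ and $e^{-(s-ik)(\pi-y')}$ about $s=3s_0/2$. They are holomorphic and $O(\langle s_0\rangle^{-3/2})$ on the disc of radius $s_0$. Keeping $l$ terms gives rank at most $2l$ per interval and total error $O(2^{-l}\sqrt k)$. Take $l=\lceil C\log k\rceil$. ∎

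**Lemma 4.4.** *There is an integer $q_0\lesssim\log^2k$ such that, for $1\le j\le k$,*
$$\sigma_{j+q_0}(A^{-1})\lesssim(kj)^{-1/2}+j^{-2}.\tag{13}$$
*If $k$ is quasi-resonant and $1\le J\le c\sqrt k$, then also*
$$\sigma_{j+q_0}(\Pi_JA^{-1})\lesssim(kj)^{-1/2}+J^{-2}.\tag{14}$$

*Proof.* Let $\kappa_n=i\gamma(n)$. In channel $n$, the kernel of $A_0^{-1}$ is
$$\frac{i}{2\kappa_n}\big(e^{i\kappa_n|x-x'|}-e^{i\kappa_n(2L-x-x')}\big),$$
understood as a limit if $\kappa_n=0$. It is bounded by $L$, so $\|A_0^{-1}\|\lesssim1$. By Lemma 4.3, $A^{-1}-A_0^{-1}$ is $O(k^{-10})$ plus an operator of rank $O(\log^2k)$.

For $n<n_*$, the kernel is a sum of two modulated Volterra kernels and a rank-one kernel. Its $j$-th singular value is $O(1/(j\kappa_n))$, and $\kappa_n^2\gtrsim k(n_*-n)$. The number of singular values above $1/t$ in these channels is thus at most
$$\sum_{l\ge1}\big\lfloor Ct/\sqrt{kl}\big\rfloor\lesssim t^2/k.$$
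The channels $n>n_*$ have norm $O(1/k)$. Together, the channels $n\ne n_*$ contribute $O((kj)^{-1/2})$.

Let $m_0$ minimize $|\mu_m|$. In channel $n_*$, the operator $A_0^{-1}$ differs from $\sum_{m\ne m_0}\mu_m^{-1}\varphi_m\varphi_m^*$ by rank at most two. Indeed, for $f\perp\varphi_{m_0}$, both produce solutions of the same differential equation that vanish at $L$. Since $|\mu_m|\gtrsim(m-m_0)^2$, we obtain (13).

For quasi-resonant $k$, we have $|\mu_m|\gtrsim m^2$ for $m\ne m_0$. By Proposition 4.2, $\|\Pi_J\varphi_m\|\lesssim m/\sqrt k$ for $m\le J$. After multiplication by $\Pi_J$, the terms $m\le J$ therefore have Hilbert–Schmidt norm $O(k^{-1/2})$. The other terms have norm $O(J^{-2})$. This gives (14). ∎

**Lemma 4.5.** *Let $\sqrt k\log k\le s\le k^{3/4}$. Within distance $Cs(\log k)/k$ of each $\zeta\in\mathcal A$, the operator $S'$ has at least $s^2/k$ isolated eigenvalues of finite multiplicity, at least $k^{-7}$ apart.*

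*Proof.* Let $0<\kappa\le k$, $|\lambda|\le10k$ and $\operatorname{Im}\lambda\le-1$. Let $\alpha=\sqrt{\kappa^2+\lambda}$, with $\operatorname{Re}\alpha>0>\operatorname{Im}\alpha$, and set
$$R_\kappa(\lambda)=e^{-2i\alpha L}\frac{\kappa+\alpha}{\kappa-\alpha}.$$
In a channel with $\kappa_n=\kappa$, the solutions $\cos\alpha x-i\kappa\alpha^{-1}\sin\alpha x$ and $\sin\alpha(L-x)$ satisfy the left and right boundary conditions. Their Wronskian is $\frac12(\alpha-\kappa)e^{i\alpha L}(1-R_\kappa)$. Note that $|\alpha|\ge1$ and $|\alpha-\kappa|\gtrsim1/k$. Thus the eigenvalues in this channel are the roots of $R_\kappa=1$, and its resolvent has norm $O(k^2/|1-R_\kappa|)$.

*Existence.* Write $\zeta=z(\lambda_*)$, with $\lambda_*$ real and $|\lambda_*|\le8k$. At least $s^2/k$ channels have $\kappa\in[s,2s]$. For each, choose $a\in(\pi/L)\mathbb Z$ nearest to $\sqrt{\kappa^2+\lambda_*}$. Consider the rectangle
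$$|\operatorname{Re}\alpha-a|\le\pi/L,\qquad-(\log k)/L\le\operatorname{Im}\alpha\le-1.$$
On it, $|\kappa+\alpha|\asymp s$ and $1\le|\kappa-\alpha|\lesssim k/s+\log k$. So $(\kappa+\alpha)/(\kappa-\alpha)$ has modulus between $c\log^2k$ and $k$. It also lies in the lower half-plane. Hence
$$\alpha\mapsto a+\frac1{2iL}\operatorname{Log}\frac{\kappa+\alpha}{\kappa-\alpha}$$
maps the rectangle continuously into itself. A fixed point gives an eigenvalue $\lambda_0$ of $A_0$ with $|\lambda_0-\lambda_*|\lesssim s\log k$ and $\operatorname{Im}\lambda_0\le-2$.

*Separation.* Direct differentiation gives
$$\partial_\lambda\log R_\kappa=-\frac{iL+\kappa/\lambda}{\alpha},\qquad\partial_\kappa\log|R_\kappa|=\operatorname{Re}\frac{2-2iL\kappa}{\alpha}\ge2\operatorname{Re}\frac1\alpha\gtrsim k^{-3}.$$
Since $\operatorname{Im}(\kappa/\lambda)>0$, the first derivative has modulus between $c/k$ and $Ck$. Also $\partial_\lambda^2\log R_\kappa=O(k)$.

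Distinct positive $\kappa_n$ differ by at least $1/k$. In every other channel with $n<k$, it follows that $|\log|R_{\kappa_n}(\lambda)||\gtrsim k^{-4}$ for $|\lambda-\lambda_0|\le ck^{-5}$. The eigenvalues found above are therefore $ck^{-5}$ apart.

*Stability.* On the circle $|\lambda-\lambda_0|=k^{-6}$, these bounds give $|1-R_{\kappa_n}|\gtrsim k^{-7}$ for all $n<k$. The channels $n\ge k$ are self-adjoint. Thus $(A_0-\lambda)^{-1}=O(k^9)$ on the circle, and $(S_0-z(\lambda))^{-1}=O(k^{10})$ by the analogue of (7).

Since $\|S'-S_0\|\le k^{-11}$, the Riesz projectors of $S'$ and $S_0$ for the image of this circle have the same finite, nonzero rank. Finally, $|z'(\lambda)|\asymp1/k$ in the region considered. ∎

## 5 Iteration counts

### 5.1 Influence of the wavenumber

**Theorem 5.1.** *For the problem of Section 3 and every large $k$,*
$$k^{1/2}\lesssim N_0(k)\lesssim k^{2/3}.$$
*If $k$ is regular, then $N_0(k)\asymp k^{1/2}$.*

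*Proof.* For real $\lambda\ge-k^2/2$, take $n=\lfloor\sqrt{k^2+\lambda}\rfloor$, so that $0\le\alpha_n\lesssim(k^2+|\lambda|)^{1/4}$. Fix a nonzero $\chi\in C_c^\infty(0,L)$, and let $v=\chi(x)e^{i\alpha_nx}e_n(y)$. Then $\|(A-\lambda)v\|\lesssim(1+\alpha_n)\|v\|$, and (7) gives
$$\|(S-z(\lambda))v\|\lesssim k^{-1/2}\|v\|.$$
These points $z(\lambda)$ cover $\mathbb T$ except for an arc of length $O(1/k)$. Lemma 2.2 gives the lower bound.

For the upper bounds, use Lemma 2.1 with $\beta_j\le1+k\sigma_j(A^{-1})$. If $k$ is regular, then $\nu=\lceil C\sqrt k\rceil$ gives $H=0$. In general, take $\nu=\lceil k^{1/3}\rceil$. Proposition 4.2 and (13) give
$$H\lesssim\log^3k+\sum_{j\le C\nu}\log_+(C\nu/j)\lesssim k^{1/3}.\qquad∎$$

### 5.2 Influence of the deflation

Let $k$ be quasi-resonant and $0\le J\le k^{1/4}$. Fix an integer $X_0\ge1$ with $(\pi X_0/L)^2\ge\Lambda$, and set
$$X=J+X_0,\qquad Q=(k/X^4)^{1/3}\gtrsim1,\qquad\ell=\log k,\qquad z_m=z(\lambda_m).$$
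Then $(k/X)^{2/3}=\sqrt{kQ}=X^2Q^2$.

With $P_J=\sum_{m\le J}E_m$, every polynomial satisfies
$$p(S)=\sum_{m\le J}p(z_m)E_m+(I-P_J)\,p(S_J)\,\Pi_J.\tag{15}$$
This identity holds for any $J\le c\sqrt k$, because $I-P_J$ vanishes on $Z_J$.

**Theorem 5.2 (Lower bound).** *For the problem of Section 3, every large quasi-resonant $k$ and $0\le J\le k^{1/4}$,*
$$N_J(k)\gtrsim\Big(\frac k{J+1}\Big)^{2/3}(\log k)^{-5}.$$

*Proof.* Let $\varepsilon\in(0,1)$ be a small constant. Let $M$ be the largest even integer at most $\varepsilon\sqrt{kQ}/\ell^4$, and suppose that $N_J(k)\le M/(20\ell)$. Set
$$r=\lfloor c_1k/(MX^2)\rfloor\asymp Q\ell^4/\varepsilon,$$
where $c_1$ is small and independent of $\varepsilon$. Since $Xr=o(\sqrt k)$, Proposition 4.2 provides unit left eigenvectors $y_l$ for $\lambda_{Xl}$, $1\le l\le r$. They are orthogonal to $Z_J$.

*Step 1: the right-hand side.* Use Lemmas 4.3 and 4.5 with $s=C_1\sqrt{kQ}\,\ell^{3/2}$. They provide the hypotheses on $S'$ in Lemma 2.3, with
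$$q\asymp\ell^2,\qquad\nu=\lfloor C_1^2Q\ell^3\rfloor,\qquad\rho q^2M\lesssim C_1Q\ell^{5/2}.$$
So (4) holds for a large $C_1$ independent of $\varepsilon$. Let $b$ be the vector given by that lemma.

Restarting $\lceil6\log_2k\rceil$ times gives a polynomial of degree at most $M/2$ that reduces $\Pi_Jb$ by the factor $k^{-6}$. Multiply it by $((1+z)/2)^{M/2}$. The result $p$ satisfies
$$\deg p\le M,\qquad p(1)=1,\qquad\|\Pi_Jp(S)b\|\le k^{-6}.$$
The Schwarz lemma gives $|p(z)|\le(4|z+1|)^{M/2}\|p\|_\infty$ for $|z+1|\le1$. Hence $|p|$ attains its maximum in $\mathcal A$, and Lemma 2.3 yields
$$\|p(S)b\|\ge e^{-CQ\ell^4}\|p\|_\infty,\tag{16}$$
with $C$ independent of $\varepsilon$. Pairing the residual with $y_l$ also gives $|p(z_{Xl})|\le k^{-2}$.

*Step 2: interpolation at the quasi-resonant eigenvalues.* Put
$$t=(\lambda+k^2-n_*^2)\Big(\frac L{\pi X}\Big)^2,\qquad F(t)=p(z(\lambda)).$$
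The points $\lambda=0,\lambda_1,\dots,\lambda_J$ lie in $|t|\le1$. The eigenvalues $\lambda_{Xl}$ become nodes $t_l$ with $|t_l-l^2|\le l/10$. For $|t|\le1$, the $l$-th Lagrange basis polynomial is bounded by
$$\prod_{j\ne l}\frac{j^2}{|j^2-l^2|}\cdot\prod_{j\ne l}\frac{1+\frac1{10j}+\frac1{j^2}}{1-\frac1{10|j-l|}}\lesssim r,$$
because the first product equals $2(r!)^2/((r-l)!(r+l)!)\le2$.

On $|t|\le9r^2$, we have $|z(\lambda)|\le1+CX^2r^2/k$. For small $c_1$, this gives $|F|\le e^{r/2}\|p\|_\infty$ there. In Hermite's remainder formula on $|t|=9r^2$, each node contributes a factor at most $2.1/7.9<e^{-1}$. Therefore
$$\max_{|t|\le1}|F(t)|\lesssim r^2k^{-2}+e^{-r/2}\|p\|_\infty.$$
The left side is at least $p(1)=1$, while $r^2k^{-2}=o(1)$. Thus
$$1\le\max_{|t|\le1}|F(t)|\lesssim e^{-r/2}\|p\|_\infty.$$

By (15), it follows that $\|p(S)b\|\lesssim ke^{-r/2}\|p\|_\infty$. Since $r\asymp Q\ell^4/\varepsilon$, this contradicts (16) for small $\varepsilon$. ∎

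**Interpretation.** The peak is caused by the whole sequence $\lambda_m$. A polynomial that equals $1$ at $\lambda=0$ and is small along this sequence must be exponentially large elsewhere, and the other channels limit how large it can be. The bound holds throughout the window $|k^2-n_*^2|\le\Lambda$, even where no eigenvalue is close to zero.

**Remark (Link with [1]).** If harmonic Ritz values capture the first $J$ quasi-resonant eigenvalues exactly, the bound of [1, Lemma 2.5] takes the form $\min_p\|p(S)(I-P_J)\|$. This is at least $\min_p\|p(S_J)\|$. It therefore stays above $1/2$ for all degrees below $N_J(k)$.

**Theorem 5.3 (Matching upper bound).** *Under the assumptions of Theorem 5.2,*
$$N_J(k)\lesssim\Big(\frac k{J+1}\Big)^{2/3}(\log k)^4.$$

*Proof.* Since $N_J\le N_0$, Theorem 5.1 allows us to assume that $J$ exceeds a large constant. Let $J_1=\lceil C_2XQ\rceil>J$, with $C_2$ large. We construct one polynomial for $S_{J_1}$ and another for the eigenvalues with $J<m\le J_1$.

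*Step 1: the operator $S_{J_1}$.* Apply Lemma 2.1 to $S_{J_1}$, with $\nu=\lceil\sqrt{k/Q}\rceil$. The first $q_0$ values $\beta_j$ are $O(k^2)$. By (14) and the choice of $C_2$,
$$\beta_{j+q_0}\le\nu/16+C\sqrt{k/j}\qquad(1\le j\le k).$$
Thus $\beta_{j+q_0}>\nu/8$ requires $j\lesssim Q$, and then $\beta_{j+q_0}\lesssim\sqrt{k/j}$. In particular, $H\lesssim\ell^3+Q$.

For any integer $s\ge C(\ell^3+Q)$, we obtain $p_1$ of degree at most $\nu s$ with $p_1(1)=1$ and $\|p_1(S_{J_1})\|\le2^{-s/2}$. Since $|z_m-1|\lesssim m^2/k$, estimate (1) also gives
$$|p_1(z_m)|\le\exp\big(C\ell^3+CQm^2/J_1^2\big)\qquad(J<m\le J_1),\tag{17}$$
uniformly in $s$.

*Step 2: the remaining eigenvalues.* Put $t=\lambda/(2(\pi J_1/L)^2)=\sin^2\vartheta$. Let $a$ be the least odd integer with $a\ge12J_1/J$. Then
$$\psi(t)=\frac{\sin a\vartheta}{a\sin\vartheta}$$
is a polynomial in $t$ of degree $O(Q)$, with $\psi(0)=1$.

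At $\lambda_m$, $J<m\le J_1$, we have $\sin\vartheta=(m+O(1))/(\sqrt2J_1)$, so $|\operatorname{Im}\vartheta|\lesssim1/J_1$. As $J$ is large, $|\sin a\vartheta|\le2$ and $|a\sin\vartheta|\ge6$. Hence
$$|\psi(t)|\le1/3,\qquad|1-t|\le1-m^2/(4J_1^2).$$

The polynomial $\psi(t)^{\lceil C_3\ell^3\rceil}(1-t)^{\lceil C_3Q\rceil}$ has degree $d\lesssim Q\ell^3$. Substitute $\lambda=ik(z-1)/(z+1)$ and multiply by $((1+z)/2)^d$. This gives a polynomial $p_2(z)$ of degree at most $d$, with $p_2(1)=1$ and $\|p_2\|_\infty\le(Ck)^d$. By (17), for $C_3$ large, $p=p_1p_2$ satisfies $|p(z_m)|\le k^{-1}$ for $J<m\le J_1$.

*Step 3: conclusion.* Take $s=\lceil C_4Q\ell^4\rceil$, with $C_4$ so large that $\|p(S_{J_1})\|\le k^{-1}$. Apply (15) with $J_1$ in place of $J$, and multiply by $\Pi_J$, which removes the terms $m\le J$. We get $\|\Pi_Jp(S)\|\lesssim J_1/k$, which is below $1/2$ for large $k$. Finally, $\deg p\le\nu s+d\lesssim\sqrt{kQ}\,\ell^4$. ∎

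## 6 Conclusion

We have determined the worst-case exponents of CSL-preconditioned GMRES for the open cavity of Section 3, at regular and at quasi-resonant wavenumbers. Up to logarithmic factors:

- The count rises from $k^{1/2}$ at regular wavenumbers to $k^{2/3}$ at quasi-resonant ones, so the relative height of the peak grows like $k^{1/6}$.
- Deflating the first $J\le k^{1/4}$ quasi-resonant eigenvectors divides the peak by $(J+1)^{2/3}$.
- Within this family of deflation spaces, about $k^{1/4}$ vectors are necessary and sufficient to return to $k^{1/2}$ iterations.

The removal of the peak by a single mode, observed in [1] at moderate frequency, therefore has no worst-case counterpart at high frequency in this model.

Our proofs do not cover sound-hard walls, perfectly matched layers, incomplete factorizations or approximate deflation vectors. Theorem 5.2 uses the placement of the transparent condition on the opening, and the right-hand sides in the lower bounds need not come from a plane wave. Whether other deflation spaces can remove the peak with substantially fewer vectors remains open.
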